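\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\notind}{\not\!\perp\!\!\!\perp}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gm}{\mathcal{G}^m}
\newcommand{\Gc}{\mathcal{G}^C}
\newcommand{\Gt}{\mathcal{G}_{\min}}
\newcommand{\Gu}{\mathcal{G}_{\mathrm{u}}}
\newcommand{\Go}{\mathcal{G}_{<}}

\title{Note on a short proof of the d-separation criterion\\
for Cluster-DAGs with cycles}
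\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of Yvernes's criterion for
d-separation under mutilations in cluster-DAGs with cycles, and of the
accompanying reduction of cluster sizes, with the optimal bound of three
variables. The criterion follows from one extremal choice of path and one
inequality in a topological order. The reduction follows from one substitution,
made in all clusters at once. No path or graph has to be repaired step by step.
\end{abstract}

\section{Definitions and notations}

The setting is that of \citet{yvernes_note}.

\paragraph{Graphs.}
Graphs are finite and have two kinds of edges: \emph{arrows} $u\to v$ and
\emph{bidirected edges} $u\leftrightarrow v$. An \emph{ADMG} is such a graph
with no loop and no directed cycle. Each vertex is its own ancestor and its own
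descendant. A \emph{root} is a vertex without a child. A \emph{path} repeats no
vertex and may use edges of either kind in either direction. Connected
components are taken with respect to these paths.

\paragraph{Active paths.}
A \emph{collider} of a path is an inner vertex at which both edges have an
arrowhead. All other vertices of the path, including its ends, are
\emph{non-colliders}. Thus an inner non-collider has a child on the path. A path
is \emph{active} given $\Z$ if each collider has a descendant in $\Z$ and no
non-collider lies in $\Z$. For pairwise disjoint sets $\X,\Y,\Z$, we write
$\X\notind_{\G}\Y\mid\Z$ if some path of $\G$ from $\X$ to $\Y$ is active given
$\Z$. Otherwise, $\Z$ \emph{d-separates} $\X$ and $\Y$.

\paragraph{Mutilation.}
To obtain $\G_{\overline{\A}\underline{\B}}$ from $\G$, delete every edge with
an arrowhead in $\A$ and every arrow whose tail is in $\B$.

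\begin{definition}[Cluster-DAG and compatible graphs]
Let a finite set $\V^m$ of variables be partitioned into nonempty
\emph{clusters} $V=\{V_1,\dots,V_{\#V}\}$. A \emph{cluster-DAG} (C-DAG) is a
graph $\Gc$ on the clusters, in which cycles and loops of both kinds are
allowed. An edge between two variables \emph{projects} to the edge of the same
kind and direction between their clusters. An ADMG on $\V^m$ is
\emph{compatible} with $\Gc$ if the projections of its edges are exactly the
edges of $\Gc$. The C-DAG is \emph{admissible} if it has a compatible graph.
\end{definition}

In an admissible C-DAG, a cluster with a loop has at least two variables. For a
set $\X^C$ of clusters, $\X^m$ denotes the set of their variables.

\section{Main problem}

Fix an admissible C-DAG $\Gc$, pairwise disjoint\footnote{The final theorem of
\citet{yvernes_note} says ``distinct'', but its notion of connection
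(Definition~5 there) is defined for disjoint sets.} sets of clusters
$\X^C,\Y^C,\Z^C$, and arbitrary sets of clusters $\A^C,\B^C$. For any graph $\G$
on variables, we abbreviate $\G_{\overline{\A^m}\underline{\B^m}}$ to $\G^*$.

\begin{problem}\label{pb:main}
Characterise the following property without listing the compatible graphs:
\begin{equation}\label{eq:P}
\X^m\notind_{(\Gm)^*}\Y^m\mid\Z^m
\quad\text{for some $\Gm$ compatible with $\Gc$.}\tag{P}
\end{equation}
\end{problem}

\citet{anand} treat acyclic C-DAGs, and \citet{ferreira} treat cyclic ones, with
completeness when no cluster is a singleton. The general answer is the main
theorem of \citet[Theorem~4]{yvernes_note}, restated below as
Theorem~\ref{th:main}. Its proof there prunes a subgraph repeatedly, reroutes a
path repeatedly, and uses two propositions on moving arrows and three lemmas on
auxiliary graphs. The same note reduces clusters to four variables, without
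mutilation, by a case analysis of colliders, forks and chains.
\citet{yvernes_calculus} lower this bound to three and handle the third rule of
the do-calculus. Their proofs take about twelve pages (Appendices~B.2--B.5).

The statements below are due to these authors, and our contribution is to the
proofs. The main theorem uses only Theorem~\ref{th:dsep} and
Lemma~\ref{lem:order}. The reduction needs one more lemma
(Section~\ref{sec:size}), and the third rule is treated in
Section~\ref{sec:rule3}. No proof relies on a cited result.

\section{A characterisation of d-separation}

In this section, $\X,\Y,\Z$ are any pairwise disjoint sets of vertices.

\begin{definition}[{\citealp{yvernes_note}}]\label{def:structure}
A connected ADMG is a \emph{structure of interest} if each of its vertices has
either at most one outgoing arrow, or two outgoing arrows and no other
edge.\footnote{This counts bidirected edges as incoming arrows, which is the
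stricter reading of the original definition. The proofs work for the other
reading too, since they establish this condition and never use it.}
It \emph{connects $\X$ and $\Y$ under $\Z$} if it meets both $\X$ and $\Y$, its
roots lie in $\X\cup\Y\cup\Z$, and its other vertices lie outside $\Z$.
\end{definition}

The condition on outgoing arrows is awkward to maintain while a graph is being
modified. We therefore drop it, and recover it once and for all in
Theorem~\ref{th:dsep}.

\begin{definition}[Witness]
A \emph{witness} for $(\X,\Y,\Z)$ is an ADMG in which:
\begin{itemize}
    \item[(W1)] no vertex of $\Z$ has a child;
    \item[(W2)] every root lies in $\X\cup\Y\cup\Z$;
    \item[(W3)] some path, active or not, joins $\X$ to $\Y$.
\end{itemize}
\end{definition}

\begin{theorem}\label{th:dsep}
For an ADMG $\G$, these three statements are equivalent:
\begin{enumerate}
    \item $\X\notind_{\G}\Y\mid\Z$.
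    \item Some subgraph of $\G$ is a witness for $(\X,\Y,\Z)$.
    \item Some subgraph of $\G$ is a structure of interest connecting $\X$ and
    $\Y$ under $\Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication $3\Rightarrow2$ holds by definition.
\begin{itemize}
    \item $1\Rightarrow2$: Take an active path from $\X$ to $\Y$, and add a
    shortest directed path from each collider to $\Z$. The union satisfies (W3).
    The tail of any of its arrows is a non-collider of the active path or a
    non-final vertex of an added path, which gives (W1). Any root is an end of
    the active path or the final vertex of an added path, which gives (W2).

    \item $2\Rightarrow1$ and $3$: We work inside a witness $\sigma$. Let the
    \emph{weight} of a vertex be its number of descendants. Weights are
    positive, and they strictly decrease along arrows because $\sigma$ is
    acyclic. Choose a path $\pi$ from $\X$ to $\Y$ whose colliders have the
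    least total weight. Let $\rho$ be a directed path from a collider $c$ of
    $\pi$ to a root. We claim that
    \begin{equation}\label{eq:claim}
        \rho \text{ meets } \pi \text{ only at } c,\text{ and ends in } \Z.
    \end{equation}
    Suppose that $\rho$ returns to $\pi$, first at $d$. Replace the part of
    $\pi$ between $c$ and $d$ by that of $\rho$. Then $c$ is no longer a
    collider, and the only possible new collider is $d$, which is lighter. This
    contradicts the choice of $\pi$. Suppose next that $\rho$ ends in $\Y$.
    Following $\pi$ up to $c$ and then $\rho$ removes the collider $c$ and
    creates none, again a contradiction. By symmetry $\rho$ does not end in
    $\X$, so \eqref{eq:claim} follows from (W2).

    By \eqref{eq:claim}, every collider of $\pi$ has a descendant in $\Z$. By
    (W1), no inner non-collider is in $\Z$. So $\pi$ is active, which proves~1.

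    Now mark one outgoing arrow at each non-root vertex of $\sigma$. From each
    collider of $\pi$, follow the marked arrows to a root, and add these
    directed paths to $\pi$. By \eqref{eq:claim}, a non-collider of $\pi$
    receives no new edge, so it has at most two edges in all. Any other vertex
    has at most one outgoing arrow, the marked one. The union is therefore a
    structure of interest. It contains $\pi$, inherits (W1), and its roots are
    ends of $\pi$ or lie in $\Z$. This proves~3. \qedhere
\end{itemize}
\end{proof}

\begin{remark}
For DAGs, $1\Leftrightarrow2$ is a form of the pruning test of
\citet[Chapter~4]{darwiche}. The equivalence $1\Leftrightarrow3$ is Theorem~1 of
\citet{yvernes_note}, whose proof also diverts a path towards $\X\cup\Y$. The
idea of using an extremal path to keep the directed paths away from it comes
from \citet{geiger}, who take an active path with the fewest colliders. Here we
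minimise a weight over \emph{all} paths from $\X$ to $\Y$ in a witness. Rerouted
paths then need not be checked for activity, and one choice gives both 1 and~3.
\end{remark}

\begin{remark}
The choice of $\pi$ matters. Take $X\to C\leftrightarrow D\leftarrow V\to Y$
together with $C\to M\to V$, and let $\Z=\{D\}$. The pruning in
\citet{yvernes_note}, started from the first of these paths, deletes $M\to V$
and leaves a root $M$ outside $\X\cup\Y\cup\Z$. The proof above has no such
step.
\end{remark}

\section{Basic properties}

The criterion is stated in terms of two graphs on $\V^m$.

\begin{definition}[{\citealp{yvernes_note}}]
The \emph{minimal compatible graph} $\Gt$ consists of:
\begin{itemize}
    \item all bidirected edges between distinct variables that project to an
    edge of $\Gc$;
    \item the arrows $V_i\to V_j$ with $i<j$, for each loop $V\to V$ of $\Gc$;
    \item the arrow $U_1\to V_{\#V}$, for each arrow $U\to V$ of $\Gc$ with
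    $U\neq V$.
\end{itemize}
The \emph{unfolded graph} $\Gu$ consists of $\Gt$ and of every arrow $e$ such
that $e$ projects to an arrow of $\Gc$ and $\Gt\cup\{e\}$ is acyclic.
\end{definition}

Call a total order $<$ on $\V^m$ \emph{increasing} if $V_1<\dots<V_{\#V}$ in
each cluster. Permuting variables inside clusters preserves compatibility,
commutes with the mutilation, and fixes the sets $\X^m,\Y^m,\Z^m$. Hence the
graph $\Gm$ in \eqref{eq:P} may always be taken to have an increasing
topological order.

Given a total order $<$, let $\Go$ consist of all arrows $u\to v$ with $u<v$,
and all edges $u\leftrightarrow v$ with $u\ne v$, that project to edges of
$\Gc$. This graph is acyclic by construction.

\begin{lemma}\label{lem:order}
If $<$ is an increasing topological order of a compatible graph $\Gm$, then
\[
    \Gm\cup\Gt\ \subseteq\ \Go\ \subseteq\ \Gu .
\]
\end{lemma}

\begin{proof}
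By definition, $\Go$ contains $\Gm$ and the first two families of edges of
$\Gt$. An arrow $U\to V$ of $\Gc$ is the projection of some arrow $U_i\to V_j$
of $\Gm$, so
\[
    U_1\le U_i<V_j\le V_{\#V},
\]
and $\Go$ contains the third family too. As $\Go$ is acyclic and contains $\Gt$,
none of its arrows closes a cycle in $\Gt$. Its bidirected edges are those of
$\Gt$. Hence $\Go\subseteq\Gu$.
\end{proof}

\section{Reducing the size of the clusters}\label{sec:size}

In this section, witnesses are for $(\X^m,\Y^m,\Z^m)$. Propositions~5 and~6 of
\citet{yvernes_note} observe that a tail can be moved earlier in its cluster,
and an arrowhead later. We move all of them at once. Since a witness only asks
for \emph{some} path from $\X^m$ to $\Y^m$, there is no need to track colliders,
forks and chains.

\begin{lemma}[Two variables per cluster]\label{lem:two}
Let $<$ be increasing and let $\sigma\subseteq\Go^*$ be a witness. For each
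cluster $V$ that meets $\sigma$, let $V_+$ be the last variable of $V$ in
$\sigma$. Then there is a witness $\tau\subseteq\Go^*$ whose vertices are the
variables $V_1$ and $V_+$ (possibly equal) of these clusters. If $\sigma$ has no
root in $\X^m$, then neither has $\tau$.
\end{lemma}

\begin{proof}
Let $\tau$ be the subgraph of $\Go^*$ induced on these variables, minus the
arrows with a tail in $\Z^m$. It satisfies (W1). Whether an edge is deleted,
here or by the mutilation, depends only on its projection. So, for $u\in U$ and
$w\in W$:
\begin{itemize}
    \item[(a)] if $\sigma$ contains $u\to w$, then $\tau$ contains
    $U_1\to W_+$, because $U_1\le u<w\le W_+$; when $u=U_+$, it also contains
    $U_+\to W_+$;
    \item[(b)] if $\sigma$ contains $u\leftrightarrow w$ and $U\ne W$, then
    $\tau$ contains $U_+\leftrightarrow W_+$.
\end{itemize}
By (a), \emph{if $V_+$ has a child in $\sigma$, then $V_1$ and $V_+$ have a
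common child in $\tau$}. This gives the last assertion. It also gives (W2),
since it applies whenever $V\notin\X^C\cup\Y^C\cup\Z^C$.

For (W3), take a shortest path of $\sigma$ from $\X^m$ to $\Y^m$, so that its
inner vertices avoid $\X^m\cup\Y^m$. List in order its edges that join different
clusters, and replace each by an edge of $\tau$ using (a) or (b). The first new
edge meets $\X^m$ and the last meets $\Y^m$. Between two consecutive listed
edges, the path stays in one cluster $V\notin\X^C\cup\Y^C$. If $V\in\Z^C$, both
edges have an arrowhead in $V$ by (W1), so their replacements share $V_+$.
Otherwise, each replacement contains $V_1$ or $V_+$, and these have a common
child. Thus all the new edges lie in one component of $\tau$.
\end{proof}

\begin{theorem}[Three variables suffice]\label{th:size}
Let $k\ge3$, and let $\Gc_{\le k}$ be $\Gc$ with every cluster $V$ resized to
$\min(\#V,k)$ variables. Then \eqref{eq:P} holds for $\Gc$ if and only if it
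holds for $\Gc_{\le k}$.
\end{theorem}

\begin{proof}\leavevmode
\begin{itemize}
    \item $\Leftarrow$: Restore the missing variables as isolated vertices.

    \item $\Rightarrow$: Take $\Gm$ as in \eqref{eq:P}, with an increasing
    topological order $<$. By Theorem~\ref{th:dsep} and Lemma~\ref{lem:order},
    $\Go^*$ contains a witness. Let $\tau$ be given by Lemma~\ref{lem:two}. In
    each cluster $V$, keep $\min(\#V,k)$ variables, including $V_1$, $V_{\#V}$
    and, if it is defined, $V_+$. Let $\G$ be the subgraph of $\Go$ that they
    induce. Each edge $U\to V$ or $U\leftrightarrow V$ of $\Gc$, loops included,
    is the projection of an edge of $\Gt\subseteq\Go$ between $U_1$ and
    $V_{\#V}$. So $\G$ is compatible with $\Gc_{\le k}$. Since
    $\tau\subseteq\G^*$, Theorem~\ref{th:dsep} concludes. \qedhere
\end{itemize}
\end{proof}

The case $k=4$, $\A^C=\B^C=\emptyset$ is Theorem~2 of \citet{yvernes_note}. The
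statement fails for $k=2$ \citep[Example~4]{yvernes_calculus}.

\section{Solving Problem \ref{pb:main}}

\subsection{The graphical criterion}

\begin{theorem}[{\citealp[Theorem~4]{yvernes_note}}]\label{th:main}
These two statements are equivalent:
\begin{enumerate}
    \item Property \eqref{eq:P} holds.
    \item There is a structure of interest $\sigma\subseteq\Gu^*$, connecting
    $\X^m$ and $\Y^m$ under $\Z^m$, for which $\Gt\cup\sigma$ is acyclic.
\end{enumerate}
\end{theorem}

\begin{proof}
This last deduction follows the original one, with Lemma~\ref{lem:order} in
place of its three lemmas.
\begin{itemize}
    \item $1\Rightarrow2$: Take $\Gm$ as in \eqref{eq:P}, with an increasing
    topological order $<$. Theorem~\ref{th:dsep} gives a connecting structure of
    interest $\sigma\subseteq(\Gm)^*$. By Lemma~\ref{lem:order}, we have
    $(\Gm)^*\subseteq\Gu^*$, and $\Gt\cup\sigma$ lies in the acyclic graph
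    $\Go$.

    \item $2\Rightarrow1$: Consider the ADMG $\Gm=\Gt\cup\sigma$. Its edges
    belong to $\Gu$, so they project to edges of $\Gc$, and those of $\Gt$
    already project onto all of them. Thus $\Gm$ is compatible. The mutilation
    deletes no edge of $\sigma$, so $\sigma\subseteq(\Gm)^*$, and
    Theorem~\ref{th:dsep} gives \eqref{eq:P}. \qedhere
\end{itemize}
\end{proof}

\begin{remark}
Taking $\A^C=\B^C=\emptyset$ gives Theorem~3 of \citet{yvernes_note}. One may
also require $\sigma$ to have at most two variables in each cluster: in
$1\Rightarrow2$, apply Theorem~\ref{th:dsep} to the witness $\tau$ of
Lemma~\ref{lem:two}.
\end{remark}

\subsection{The third rule of the do-calculus}\label{sec:rule3}

Theorems~\ref{th:size} and~\ref{th:main} apply directly to the first two rules
of the do-calculus \citep{pearl}. As \citet{yvernes_calculus} point out, the
third rule mutilates a set that need not be a union of clusters. Their remedy is
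to forbid roots in $\X$ by prolonging them to $\Z$, and it fits our proofs.

\begin{proposition}\label{prop:rule3}
In the setting of Theorem~\ref{th:dsep}, let $\X'$ be the set of vertices of
$\X$ that have no descendant in $\Z$ in $\G$. These three statements are
equivalent:
\begin{enumerate}
    \item $\X\notind_{\G_{\overline{\X'}}}\Y\mid\Z$.
    \item $\G$ contains a witness with no root in $\X$.
    \item $\G$ contains a connecting structure of interest with no root in $\X$.
\end{enumerate}
\end{proposition}

\begin{proof}
Again, $3\Rightarrow2$ holds by definition.
\begin{itemize}
    \item $1\Rightarrow2$: Theorem~\ref{th:dsep} gives a connecting structure in
    $\G_{\overline{\X'}}$. None of its roots is isolated, so each carries an
    arrowhead and lies outside $\X'$. From each root in $\X$, add a shortest
    directed path of $\G$ to $\Z$.

    \item $2\Rightarrow1$: If the witness avoids $\X'$, it lies in
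    $\G_{\overline{\X'}}$ and Theorem~\ref{th:dsep} applies. Otherwise, follow
    its arrows from a vertex of $\X'$ to a root. This path avoids $\Z$, so it
    ends in $\Y$. From its last vertex in $\X'$ onwards, it is an active path of
    $\G_{\overline{\X'}}$.

    \item $2\Rightarrow3$: Let $x\in\X$ be the start of a path as in (W3). Adding
    a new vertex $f$ and the arrow $f\to x$ yields a witness for
    $(\{f\},\Y,\Z)$. By Theorem~\ref{th:dsep}, it contains a structure of
    interest connecting $\{f\}$ and $\Y$ under $\Z$. The only edge at $f$ is
    $f\to x$, so deleting $f$ leaves the required structure. \qedhere
\end{itemize}
\end{proof}

Take $\B^C=\emptyset$ and $\A^C\subseteq\Z^C$. Consider the third rule for
deleting $do(\X^m)$ from a distribution of $\Y^m$, with $\A^m$ intervened on and
$\Z^m\setminus\A^m$ observed. Its graphical condition fails in $\Gm$ exactly
when statement~1 above holds for $\G=(\Gm)^*$ and $(\X^m,\Y^m,\Z^m)$.

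\begin{corollary}[{\citealp[Theorems~2--4, third rule]{yvernes_calculus}}]
This condition fails in some compatible graph if and only if statement~2 of
Theorem~\ref{th:main} holds for a $\sigma$ with no root in $\X^m$. The answer is
the same for $\Gc$ and $\Gc_{\le3}$.
\end{corollary}

\begin{proof}
In the proofs of Theorems~\ref{th:size} and~\ref{th:main}, use
Proposition~\ref{prop:rule3} instead of Theorem~\ref{th:dsep}. The only step
that changes the witness is Lemma~\ref{lem:two}, which preserves the absence of
roots in $\X^m$.
\end{proof}

\section{Conclusion}

We have proved the criterion of \citet{yvernes_note} for all admissible C-DAGs
and all cluster mutilations, together with the reduction to three variables per
cluster. Working with witnesses turns d-connection into ordinary connectivity,
and working inside $\Go$ makes acyclicity automatic. We make no claim about the
cost of searching for the structure $\sigma$.

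\end{document}
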